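\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{ass}{Assumption}[section]
\newtheorem{defn}{Definition}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\clip}{\operatorname{clip}}
\numberwithin{equation}{section}
\allowdisplaybreaks

\title{\textbf{How Many Covariates Can Be Balanced for a Continuous Treatment? An Exact Threshold}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study inference for the value of an intervention on a $d$-dimensional continuous treatment when the propensity score is only known to be bounded above and below. The outcome regression is linear in $p$ basis functions, whose coefficients have modulus of smoothness $\omega$ in the dose. Sengupta and Imai (2026) proved asymptotic normality of a balancing estimator for $d=1$ and fixed $p$, under a sufficient condition on $\omega$. We let $p$ grow and find the exact condition: a uniformly root-$n$ asymptotically normal estimator exists if and only if $\sqrt n\,\omega((p/n)^{1/d})\to0$. For a Lipschitz response to a scalar dose, this reads $p=o(\sqrt n)$. The threshold is attained, with no logarithmic loss, by closed-form weights that penalize imbalance at all dose resolutions at once, and these weights yield valid confidence intervals. The converse covers all estimators. It holds separately for each regular basis, covariate distribution and intervention. We also obtain an exact threshold when the outcome regression lies in a reproducing kernel Hilbert space at each dose.
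\end{abstract}

\section{Introduction}

Doses, prices and hours of training vary on a continuum. Evaluating a policy for such a treatment from observational data requires adjustment for confounding, and the classical adjustment uses an estimate of the conditional treatment density. Balancing weights dispense with this estimate and rely on a model for the outcome.

Sengupta and Imai (2026), hereafter SI, recently constructed balancing weights for general interventions on a scalar dose. They assume that $\E[Y(a)\mid X=x]=\phi(x)^\top\beta(a)$ for a fixed number $p$ of bounded basis functions, and they balance $\phi$ within each of $n^\gamma$ dose bins, where $\gamma<1$. Their main result, Theorem 3.2, gives root-$n$ asymptotic normality if the modulus of continuity $\omega$ of $\beta$ satisfies $\sqrt n\,\omega(n^{-\gamma})\to0$. A credible outcome model, however, needs a rich basis, and a rich basis competes with a fine grid for the same observations. The application in SI has 65 covariates and 3669 units. The recommended $n^{0.51}$ bins then hold about 56 units on average, which is fewer than the number of covariates.

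In this paper, we determine exactly how the size of the basis trades off against smoothness in the dose. For a $d$-dimensional treatment, an arbitrary sequence $p=p_n$, and a modulus $\omega$ of any order, uniformly root-$n$ normal estimation is possible if and only if
\begin{equation}\label{eq:threshold}
\sqrt n\;\omega\big((p/n)^{1/d}\big)\longrightarrow0 .
\end{equation}
For H\"older smoothness $s$, the condition is $p=o(n^{1-d/(2s)})$.

We first prove sufficiency. We keep the minimum-norm formulation of SI but let the penalty on imbalance depend on the resolution in the dose. The resulting estimator is asymptotically normal, with a consistent variance estimator, throughout the range \eqref{eq:threshold}. This range includes every distribution covered by their theorem, and the limiting variance there is the same as theirs.

We then prove necessity. The basis, the covariate distribution and the intervention are given in advance, subject to regularity conditions, and may all be known to the analyst. Thus the threshold is the same for stratum indicators, splines and independent Gaussian covariates. These results also address three directions raised in the conclusion of SI: multivariate treatments, kernel outcome models, and whether a different grid can help.

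\subsection*{Related literature}

Minimum-norm balancing is dual to series regression, so the closest upper bounds come from that literature (Belloni et al., 2015; Newey and Robins, 2018; Han and Ding, 2026). With $K$ regressors, these analyses control the sample Gram matrix in operator norm and need at least $K\log K=o(n)$. In our model, where the propensity score has no smoothness, this replaces $p$ by $p\log n$ in \eqref{eq:threshold}. Penalized balancing over a function class is studied by Hirshberg et al.\ (2019), Kallus (2020) and Hirshberg and Wager (2021), and our weights belong to that family. Their efficiency results rest on kernel or Donsker conditions and do not identify a threshold in $p$.

Our analysis bounds the expected inverse of a penalized Gram matrix. Mourtada and Rosasco (2022) use such expectations for ordinary ridge regression. We prove our bound by running, in dual form, the multilevel Monte Carlo scheme that Krieg (2019) used to remove logarithmic factors in $L^2$ approximation.

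On the side of lower bounds, Robins et al.\ (2009) obtained smoothness thresholds for root-$n$ estimation in fixed-dimensional H\"older models. The exponent $d/2$ that \eqref{eq:threshold} gives for fixed $p$ is familiar from their work; see also Armstrong and Koles\'ar (2021). We borrow from Robins et al.\ the idea of perturbing the propensity score and the outcome regression with the same random signs. Their calculation uses bumps with disjoint supports, which a general basis does not provide, and we replace it with an information bound. Zeng et al.\ (2024) prove lower bounds for many discrete covariates by moment matching, a device that we use in Proposition~\ref{prop:rate}. Aronow and Lopatto (2026) and Hou and Li (2026) study rough designs for other estimands. To our knowledge, the equivalence \eqref{eq:threshold} is new.

\section{The proposed methodology}

\subsection{Set up}

We observe $n$ independent copies of $(X,A,Y)$, where $A\in\mathcal A=[0,1]^d$ and $Y=Y(A)$. Write $Z=(A,X)$, $m(a,x)=\E[Y(a)\mid X=x]$ and $\epsilon=Y-m(Z)$. Following SI, an intervention is described by a known counterfactual weight $f$, which assigns to each $x$ a finite signed measure $f(\cdot,x)$ on $\mathcal A$. The estimand is
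\[
\mu_f=\E[H(X)],\qquad H(x)=\int m(a,x)f(da,x).
\]
It includes the values of stochastic and deterministic policies and their contrasts.

We fix integers $d,r\ge1$ and a constant $L\ge3$. We also fix a nondecreasing function $\omega:(0,\infty)\to(0,\infty)$ with $\omega(0+)=0$ and $\omega(2h)\le2^r\omega(h)$. Every modulus of smoothness of order $r$ has this doubling property, which implies
\begin{equation}\label{eq:doubling}
\omega(th)\le(2t)^r\omega(h),\qquad t\ge1.
\end{equation}
The leading example is $\omega(h)=h^s$ with $0<s\le r$. The basis $\phi=(\phi_1,\dots,\phi_p)^\top$, its size $p$, the weight $f$ and the data distribution may all change with $n$.

\begin{ass}[Unconfoundedness and positivity]\label{as:pos}
The potential outcomes are independent of $A$ given $X$. The conditional density $e(a,x)$ of $A$ given $X=x$ satisfies $1/L\le e\le L$.
\end{ass}

Let $\Delta_h\beta(a)=\beta(a+h)-\beta(a)$, let $\Delta_h^r$ be the $r$th iterate of $\Delta_h$, and let $\|\cdot\|$ be the Euclidean norm.

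\begin{ass}[Continuity]\label{as:cont}
We have $m(a,x)=\phi(x)^\top\beta(a)+\rho(a,x)$. Here $\beta$ is continuous, $\|\beta(a)\|\le L$, and $\|\Delta_h^r\beta(a)\|\le\omega(\|h\|)$ whenever $a,a+rh\in\mathcal A$. The remainder satisfies
\[
\E[\rho(Z)^2]+\E\Big[\Big\{\int\rho(a,X)f(da,X)\Big\}^2\Big]\le\nu_n^2 .
\]
\end{ass}

Correct specification of the basis corresponds to $\nu_n=0$.

\subsection{Balancing equations at several resolutions}

A single grid cannot be made fine enough to reach \eqref{eq:threshold}. Suppose that $\phi$ indicates equally likely strata, that the dose and the intervention are uniform, and that strata and bins together form $k$ cells. On average a fraction $(1-1/k)^n$ of the cells is empty. Bin-wise weights lose the contribution of these cells even when the outcome is constant, and the lost fraction is $O(n^{-1/2})$ only if $k=O(n/\log n)$. To go further, imbalance in one bin must be offset in nearby bins.

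For $0\le j\le J$, partition $\mathcal A$ into $2^{jd}$ dyadic cubes. Let $\mathcal V_j$ be the space of functions that are polynomials of total degree less than $r$ on each cube, and put $\mathcal V_{-1}=\{0\}$. Take an orthonormal basis of $\mathcal V_j\ominus\mathcal V_{j-1}$ in $L^2(da)$ and say that its elements have \emph{level} $j$. These are Haar functions if $r=1$ and multiwavelets in general (Alpert, 1993). Stack the functions of levels $0,\dots,J$ into a vector $v(a)$, and define
\[
\psi(a,x)=v(a)\otimes\phi(x),\qquad \psi_i=\psi(Z_i),\qquad g_i=\int\psi(a,X_i)f(da,X_i),\qquad \hat g=\frac1n\sum_{i=1}^ng_i .
\]
The balancing equation for a weighting estimator $T(w)=n^{-1}\sum_iw_iY_i$ is $n^{-1}\sum_iw_i\psi_i=\hat g$. For $d=r=1$, this is the equation of SI on dyadic bins, written in coordinates that separate coarse from fine imbalance. Up to a constant, the number of equations per observation is
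\[
\kappa=p\,2^{Jd}/n .
\]

\subsection{Choice of weights}

Let $\Lambda$ be the diagonal matrix whose entries at level $j$ equal $\kappa\,8^{-r(J-j)}$. We choose
\begin{equation}\label{eq:program}
\hat w=\arg\min_{w\in\mathbb R^n}\ \frac1n\|w\|^2+\Big\|\Lambda^{-1/2}\Big(\frac1n\sum_{i=1}^nw_i\psi_i-\hat g\Big)\Big\|^2 .
\end{equation}
Imbalance thus becomes geometrically more costly at coarser levels. The weights use neither the outcomes nor sample splitting.

\begin{prop}[Closed form]\label{prop:closed}
Let $\hat M=n^{-1}\sum_i\psi_i\psi_i^\top$, $S=\hat M+\Lambda$ and $\hat c=S^{-1}\hat g$. Then $\hat w_i=\psi_i^\top\hat c$.
\end{prop}

\section{Asymptotic inference}

This section gives a risk bound for $T(\hat w)$, a central limit theorem and a variance estimator. It then shows that their conditions can be met whenever \eqref{eq:threshold} holds.

\subsection{Consistency}

Fix $\delta\in(0,2]$ and a dyadic cube $B_0\subseteq\mathcal A$.

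\begin{ass}[Regularity of the basis and the intervention]\label{as:reg}
\leavevmode
\begin{enumerate}[label=(\alph*)]
\item $L^{-1}I\preceq\E[\phi(X)\phi(X)^\top]\preceq LI$ and $\E[\|\phi(X)\|^2\phi(X)\phi(X)^\top]\preceq LpI$.
\item $|f|(\mathcal A,x)\le L$, and the measure $Q(B)=\E[\phi(X)f(B,X)]$ has a density $q$ with $\int\|q(a)\|^2da\le L^2$.
\item There is $b\in\mathbb R^p$ with $\sup_x|b^\top\phi(x)|\le1$ and $b^\top Q(B_0)\ge1/L$.
\end{enumerate}
\end{ass}

\begin{ass}[Moments]\label{as:mom}
$\E[\epsilon^2\mid Z]\ge1/L$, $\E[|\epsilon|^{2+\delta}\mid Z]\le L$ and $\E|H(X)|^{2+\delta}\le L$.
\end{ass}

Condition (a) holds for well-conditioned bases with $\|\phi\|^2=O(p)$. It also holds for an intercept together with independent standardized covariates having bounded fourth moments. Given (a), condition (b) holds for a suitable $L$ if $f$ has a bounded density. Condition (c) excludes a trivial estimand. It holds with $B_0=\mathcal A$ if $f$ is a policy and the span of $\phi$ contains the constants.

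Fix a covariate distribution $P_X$, a basis and a weight $f$ that satisfy Assumption~\ref{as:reg}. Let $\mathcal P_n$ be the set of laws with this $P_X$ that satisfy Assumptions~\ref{as:pos}, \ref{as:cont} and \ref{as:mom}. Unless stated otherwise, constants depend only on $(d,r,L,\omega,\delta,B_0)$.

\begin{theorem}[Consistency]\label{thm:risk}
There are $\kappa_0\in(0,1)$ and $C<\infty$ such that, whenever $\kappa\le\kappa_0$,
\[
\sup_{\mathcal P_n}\E|T(\hat w)-\mu_f|\le C\{n^{-1/2}+\omega(2^{-J})+\nu_n\}.
\]
\end{theorem}

\subsection{Asymptotic normality}

Put $M=\E[\psi_1\psi_1^\top]$, $g=\E[g_1]$, $c=M^{-1}g$ and $w_i^*=\psi_i^\top c$. Define
\[
\zeta_i=H(X_i)-\mu_f+w_i^*\epsilon_i,\qquad \eta_n^2=\E[\zeta_1^2]=\mathrm{Var}(H(X))+\E[(w_1^*\epsilon_1)^2].
\]

\begin{theorem}[Asymptotic normality]\label{thm:clt}
Whenever $\kappa\le\kappa_0$,
\begin{equation}\label{eq:linear}
\sup_{\mathcal P_n}\E\Big|\sqrt n\{T(\hat w)-\mu_f\}-\frac1{\sqrt n}\sum_{i=1}^n\zeta_i\Big|\le C\big[\sqrt\kappa+\sqrt n\{\omega(2^{-J})+\nu_n\}\big].
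\end{equation}
Suppose that
\begin{equation}\label{eq:rates}
\kappa\to0\qquad\text{and}\qquad\sqrt n\{\omega(2^{-J})+\nu_n\}\to0 .
\end{equation}
Then $1/C\le\eta_n\le C$ for large $n$, and $\sqrt n\{T(\hat w)-\mu_f\}/\eta_n$ converges in distribution to $\mathcal N(0,1)$, uniformly over $\mathcal P_n$.
\end{theorem}

The wider range has no cost in variance. For a fixed law, basis and intervention, let $M(a)=\E[\phi(X)\phi(X)^\top e(a,X)]$. Then $w^*$ is the $L^2$ projection of $\phi(X)^\top M(A)^{-1}q(A)$ onto the span of $\psi$, and it converges to this function as $J\to\infty$. In the setting of SI, $\eta_n^2$ therefore tends to the limiting variance in their Proposition 3.1. Their efficiency comparisons with inverse probability weighting apply unchanged.

\subsection{Consistent variance estimation}

We use the plug-in construction of SI with our penalty. Let $\hat\theta=S^{-1}n^{-1}\sum_i\psi_iY_i$ and
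\[
\hat\zeta_i=g_i^\top\hat\theta-T(\hat w)+\hat w_i(Y_i-\psi_i^\top\hat\theta),\qquad\hat\eta_n^2=\frac1n\sum_{i=1}^n\hat\zeta_i^2 .
\]

\begin{theorem}[Variance estimation]\label{thm:var}
Under \eqref{eq:rates}, $\hat\eta_n/\eta_n\to1$ in probability, and the coverage of $T(\hat w)\pm z_{1-\alpha/2}\hat\eta_n/\sqrt n$ tends to $1-\alpha$. Both statements hold uniformly over $\mathcal P_n$.
\end{theorem}

The corresponding result of SI requires more moments as the grid becomes finer. Here $2+\delta$ moments always suffice.

\subsection{Choice of $J$}\label{sec:choice}

Write $h_n=\min(1,p/n)^{1/d}$. Given $\bar\kappa\in[p/n,1]$, let $J$ be the largest integer for which $\kappa\le\bar\kappa$. Then $2^{-J}\le2\bar\kappa^{-1/d}h_n$, and \eqref{eq:doubling} gives
\begin{equation}\label{eq:choice}
\omega(2^{-J})\le4^r\bar\kappa^{-r/d}\omega(h_n).
\end{equation}
Suppose that $u_n=\sqrt n\,\omega(h_n)\to0$, which is equivalent to \eqref{eq:threshold} and forces $p/n\to0$. The choice $\bar\kappa=\max\{u_n^{d/(2r)},p/n\}$ gives $\kappa\to0$ and $\sqrt n\,\omega(2^{-J})\le4^r\sqrt{u_n}\to0$. Hence \eqref{eq:rates} holds as soon as $\sqrt n\,\nu_n\to0$.

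Every law covered by Theorem 3.2 of SI falls in this range. Take $d=r=1$ and $\nu_n=0$, and let $\omega(h)$ be $h$ plus the modulus of continuity of $\beta$. Since $p$ is fixed, their rate condition implies \eqref{eq:threshold}. Their nondegeneracy condition implies $Q\ne0$, so $Q(B_0)\ne0$ for some dyadic interval $B_0$. Their boundedness and moment conditions then give all our assumptions for large $L$.

\section{Necessity of the threshold}

\subsection{A converse for every regular basis}

The converse needs $p$ to reflect the complexity of the model throughout the population. Otherwise most basis functions could be supported on a subgroup that the estimand ignores.

\begin{ass}[Spread of the basis]\label{as:spread}
Either $p$ is bounded, or $\PP(\|\phi(X)\|^2<p/L)\to0$.
\end{ass}

As $p\to\infty$, this holds for normalized indicators of equally likely strata, for normalized trigonometric and B-spline bases, and for the independent covariates mentioned above.

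\begin{defn}
An estimator $T_n$ is \emph{root-$n$ consistent} over $\mathcal P_n$ if $\sqrt n(T_n-\mu_f)=O_{\PP}(1)$ uniformly over $\mathcal P_n$. It is \emph{root-$n$ normal} over $\mathcal P_n$ if there are a constant $\bar s$ and scales $s_n>0$ such that, uniformly over $\mathcal P_n$, $\PP(s_n>\bar s)\to0$ and $\sqrt n(T_n-\mu_f)/s_n$ converges in distribution to $\mathcal N(0,1)$. The scales may depend on the data and on the law.
\end{defn}

The estimator may be nonlinear, may use $P_X$, and need not be efficient.

\begin{theorem}[Exact threshold]\label{thm:iff}
Let $\nu_n=0$, and take any sequence $(P_X,\phi,f)$ that satisfies Assumptions~\ref{as:reg} and \ref{as:spread}.
\begin{enumerate}[label=(\alph*)]
\item A root-$n$ normal estimator over $\mathcal P_n$ exists if and only if $\sqrt n\,\omega(h_n)\to0$.
\item A root-$n$ consistent estimator over $\mathcal P_n$ exists if and only if $\sqrt n\,\omega(h_n)=O(1)$.
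\end{enumerate}
In each case, when such an estimator exists, $T(\hat w)$ is one for a suitable $J$.
\end{theorem}

For a Lipschitz response to a scalar dose, normal inference is thus possible exactly when $p=o(\sqrt n)$. At $p\asymp\sqrt n$ the root-$n$ rate survives, but no estimator has a centered normal limit at that rate uniformly. In particular, no other grid can extend the range.

Beyond the threshold, Theorem~\ref{thm:risk} and \eqref{eq:choice} give risk $O(\omega(h_n))$ as long as $p\le\kappa_0n$. In general this cannot be improved by any power of $n$.

\begin{prop}[Rate beyond the threshold]\label{prop:rate}
Let $X$ be uniform on $\{1,\dots,p\}$, $\phi_l(x)=\sqrt p\,\mathbb I(x=l)$, $f(da,x)=da$, $B_0=\mathcal A$ and $\nu_n=0$. For each $\gamma>0$ there is $c_\gamma>0$ such that, for large $n$,
\[
\inf_{T_n}\sup_{\mathcal P_n}\E|T_n-\mu_f|\ge c_\gamma n^{-\gamma}\omega(h_n).
\]
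\end{prop}

\subsection{Kernel outcome models}

Let $\phi_1\equiv1,\phi_2,\dots$ be orthonormal in $L^2(P_X)$, with $p/L\le\sum_{l\le p}\phi_l(x)^2\le Lp$ for all $p$ and $x$. Let $1\ge\tau_1\ge\tau_2\ge\cdots>0$ tend to zero, and let $f$ be a conditional probability density bounded by $L$. Consider the laws that satisfy Assumptions~\ref{as:pos} and \ref{as:mom} and have $m(a,x)=\sum_l\beta_l(a)\phi_l(x)$, where $\beta:\mathcal A\to\ell^2$ is continuous and
\[
\sup_a\sum_l\beta_l(a)^2/\tau_l^2\le1,\qquad\|\Delta_h^r\beta(a)\|_{\ell^2}\le\omega(\|h\|).
\]
For a Mercer kernel $\sum_l\tau_l^2\phi_l(x)\phi_l(x')$, the first condition places each $m(a,\cdot)$ in the unit ball of its reproducing kernel Hilbert space. Call this model $\mathcal K$.

\begin{corollary}[Kernel threshold]\label{cor:kernel}
A root-$n$ normal estimator over $\mathcal K$ exists if and only if $\sqrt n\,\Omega_n\to0$, where
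\[
\Omega_n=\inf_{p\ge1}\big\{\tau_{p+1}+\omega\big(\min(1,p/n)^{1/d}\big)\big\}.
\]
For $\tau_l=l^{-\alpha}$ and $\omega(h)=h^s$, the condition is $1/\alpha+d/s<2$.
\end{corollary}

\section{Conclusion}

When the propensity score is unrestricted apart from positivity, the single quantity $\sqrt n\,\omega((p/n)^{1/d})$ decides whether root-$n$ normal inference is possible. Balancing weights with a penalty that varies across resolutions succeed whenever any method does.

Two questions remain. First, beyond the threshold we have determined the minimax rate only for stratum indicators, and only up to a factor $n^{o(1)}$. The exact rate may depend on the basis. Second, our choice of $J$ at the edge of the threshold uses $\omega$. The choice $\bar\kappa=1/\log\log n$ avoids this at the price of a factor $\log\log n$ in the admissible $p$. We have not studied data-driven choices or finite-sample performance.

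\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Alpert, B. K. (1993). A class of bases in $L^2$ for the sparse representation of integral operators. \emph{SIAM J. Math. Anal.} 24, 246--262.

Armstrong, T. B. and Koles\'ar, M. (2021). Finite-sample optimal estimation and inference on average treatment effects under unconfoundedness. \emph{Econometrica} 89, 1141--1177.

Aronow, P. M. and Lopatto, P. (2026). Nearly-minimax variance estimation under rough random design. arXiv:2607.13170.

Belloni, A., Chernozhukov, V., Chetverikov, D. and Kato, K. (2015). Some new asymptotic theory for least squares series: pointwise and uniform results. \emph{J. Econometrics} 186, 345--366.

Brudnyi, Yu. A. (1970). A multidimensional analog of a theorem of Whitney. \emph{Math. USSR-Sb.} 11, 157--170.

Han, F. and Ding, P. (2026). Imputation is all you need: double robustness, semiparametric efficiency, and automatic covariate balance for estimating the average treatment effect. arXiv:2609.38692.

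Hirshberg, D. A., Maleki, A. and Zubizarreta, J. R. (2019). Minimax linear estimation of the retargeted mean. arXiv:1901.10296.

Hirshberg, D. A. and Wager, S. (2021). Augmented minimax linear estimation. \emph{Ann. Statist.} 49, 3206--3227.

Hou, Y. and Li, Z. (2026). Minimax rates for pointwise CATE estimation: the role of design smoothness. arXiv:2610.18623.

Kallus, N. (2020). Generalized optimal matching methods for causal inference. \emph{J. Mach. Learn. Res.} 21(62).

Krieg, D. (2019). Optimal Monte Carlo methods for $L^2$-approximation. \emph{Constr. Approx.} 49, 385--403.

Marton, K. (1986). A simple proof of the blowing-up lemma. \emph{IEEE Trans. Inform. Theory} 32, 445--446.

Mourtada, J. and Rosasco, L. (2022). An elementary analysis of ridge regression with random design. arXiv:2203.08564.

Newey, W. K. and Robins, J. M. (2018). Cross-fitting and fast remainder rates for semiparametric estimation. arXiv:1801.09138.

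Robins, J., Tchetgen Tchetgen, E., Li, L. and van der Vaart, A. (2009). Semiparametric minimax rates. \emph{Electron. J. Stat.} 3, 1305--1321.

Sengupta, S. and Imai, K. (2026). Balancing covariates for continuous treatments by exploiting continuity. arXiv:2610.41186.

von Bahr, B. and Esseen, C.-G. (1965). Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. \emph{Ann. Math. Statist.} 36, 299--303.

Zeng, Z., Balakrishnan, S., Han, Y. and Kennedy, E. H. (2024). Causal inference with high-dimensional discrete covariates. arXiv:2405.00118.

\endgroup

\appendix
\section{Proofs}

We write $\|y\|_G^2=y^\top Gy$ for positive definite $G$, and $\|u\|_n^2=n^{-1}\sum_iu_i^2$ for $u\in\mathbb R^n$. Let $\mathcal F_n=\sigma(Z_1,\dots,Z_n)$. Given $\mathcal F_n$, the $\epsilon_i$ are independent and centered, with variances at most $L$.

\subsection{Proof of Proposition~\ref{prop:closed}}

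\begin{proof}
The objective in \eqref{eq:program} is a strictly convex quadratic. Its first-order condition is $w_i=\psi_i^\top u$, where $u=\Lambda^{-1}(\hat g-n^{-1}\sum_lw_l\psi_l)$. Substitution gives $\Lambda u=\hat g-\hat Mu$, so $u=\hat c$.
\end{proof}

\subsection{Proof of Theorems~\ref{thm:risk} and \ref{thm:clt}}

Let $\Pi_j$ be the projection onto the coordinates of level at most $j$, with $\Pi_{-1}=0$. A coefficient vector $y$ corresponds to a function $y(\cdot)\in\mathcal V_J^p$ through $\psi(a,x)^\top y=\phi(x)^\top y(a)$. Under this correspondence, $\|y\|^2=\int\|y(a)\|^2da$ and $g^\top y=\int q(a)^\top y(a)da$.

The pointwise sum of squares of an orthonormal basis of $\mathcal V_j$ does not depend on the basis. Using Legendre polynomials on each cube, we get $\|\Pi_j\psi(a,x)\|^2\le C2^{jd}\|\phi(x)\|^2$. Assumptions~\ref{as:pos} and \ref{as:reg} therefore give
\begin{equation}\label{eq:basic}
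\begin{gathered}
L^{-2}I\preceq M\preceq L^2I,\qquad\E[\|\Pi_j\psi_1\|^2\psi_1\psi_1^\top]\preceq Cp2^{jd}I,\\
\|g\|\le L,\qquad\|c\|\le L^3,\qquad\E\|g_1\|^2+\E\|w_1^*\psi_1\|^2\le Cn\kappa .
\end{gathered}
\end{equation}
In particular, $\eta_n\le C$. We use two lemmas, which are proved after the theorems.

\begin{lemma}\label{lem:inverse}
There are $\kappa_0\in(0,1/6]$ and $C$ with the following property. If $\kappa\le\kappa_0$ and $\mathcal I\subseteq\{1,\dots,n\}$ has at least $n/3$ elements, then $S_{\mathcal I}=n^{-1}\sum_{i\in\mathcal I}\psi_i\psi_i^\top+\Lambda$ satisfies $\E[S_{\mathcal I}^{-1}]\preceq CI$.
\end{lemma}

\begin{lemma}\label{lem:approx}
Let $a_n=\omega(2^{-J})+\nu_n$, $\theta=\int v(a)\otimes\beta(a)\,da$, $D=m-\psi^\top\theta$ and $D_f(x)=\int D(a,x)f(da,x)$. Then
\[
\E[D(Z)^2]+\theta^\top\Lambda\theta\le Ca_n^2,\qquad|\E D_f(X)|\le Ca_n,\qquad\E[D_f(X)^2]\le Cpa_n^2
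\]
whenever $\kappa\le1$.
\end{lemma}

\begin{proof}[Proof of Theorems~\ref{thm:risk} and \ref{thm:clt}]
\emph{Step 1: the weights.} Since $S\succeq S_{\mathcal I}$, Lemma~\ref{lem:inverse} implies that
\begin{equation}\label{eq:indep}
\E\|y\|_{S^{-1}}^2\le C\,\E\|y\|^2
\end{equation}
for every random vector $y$ that is independent of some fixed set of at least $n/3$ observations.

We have $S(\hat c-c)=\xi-\Lambda c$, where $\xi=n^{-1}\sum_i(g_i-w_i^*\psi_i)$ has centered summands. Split this sum into two halves and apply \eqref{eq:indep} to each. By \eqref{eq:basic}, $\E\|\xi\|_{S^{-1}}^2\le C\kappa$. Also $\|\Lambda c\|_{S^{-1}}^2\le c^\top\Lambda c\le C\kappa$ and $\E\|c\|_S^2\le C$. Hence
\begin{equation}\label{eq:weights}
\E\|\hat w-w^*\|_n^2\le\E\|\hat c-c\|_S^2\le C\kappa,\qquad\E\|\hat w\|_n^2\le\E\|\hat c\|_S^2\le C .
\end{equation}

\emph{Step 2: linearization.} Put $B_n=n^{-1}\sum_i\psi_iD(Z_i)-\Lambda\theta$ and $\Gamma^2=n^{-1}\sum_iD(Z_i)^2+\theta^\top\Lambda\theta$. The Cauchy--Schwarz inequality and Lemma~\ref{lem:approx} give
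\begin{equation}\label{eq:gamma}
|u^\top B_n|\le\|u\|_S\,\Gamma\quad\text{for all }u,\qquad\E\Gamma^2\le Ca_n^2 .
\end{equation}
Substitute $Y_i=\psi_i^\top\theta+D(Z_i)+\epsilon_i$, and use $\hat M\hat c=\hat g-\Lambda\hat c$ and $g_i^\top\theta=H(X_i)-D_f(X_i)$. This gives the identity
\[
T(\hat w)-\mu_f-\frac1n\sum_i\zeta_i=\frac1n\sum_i(\hat w_i-w_i^*)\epsilon_i+\hat c^\top B_n-\frac1n\sum_iD_f(X_i).
\]
By conditioning on $\mathcal F_n$, the first term on the right has second moment at most $C\kappa/n$. The second has expected absolute value at most $Ca_n$, by \eqref{eq:weights} and \eqref{eq:gamma}. The third has expected absolute value at most $Ca_n(1+\sqrt{p/n})\le Ca_n$. This proves \eqref{eq:linear}. Theorem~\ref{thm:risk} follows because $\eta_n\le C$.

\emph{Step 3: the limit.} Under \eqref{eq:rates}, $J\to\infty$, so $b\,\mathbb I_{B_0}\in\mathcal V_J^p$ for large $n$. Assumption~\ref{as:reg} gives $\|b\|\le\sqrt L$, and hence $\|g\|\ge L^{-3/2}$. Thus $\eta_n^2\ge g^\top M^{-1}g/L\ge L^{-6}$.

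Next, $\E|w_1^*|^2\le C$ and $\E|w_1^*|^4\le\|c\|^2\E\|w_1^*\psi_1\|^2\le Cn\kappa$. H\"older's inequality gives $\E|w_1^*|^{2+\delta}\le C(n\kappa)^{\delta/2}$. Since $n\kappa\ge1$,
\begin{equation}\label{eq:lyap}
n^{-\delta/2}\E|\zeta_1|^{2+\delta}\le C\kappa^{\delta/2}\to0 .
\end{equation}
Lyapunov's theorem and \eqref{eq:linear} give the normal limit along every sequence of laws in $\mathcal P_n$, and therefore uniformly.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:inverse}]
Choose disjoint blocks in $\mathcal I$ of sizes $N_t=\lfloor2^{-t}n/6\rfloor$ for $t=0,\dots,J$. Because $2^{-J}n\ge1/\kappa\ge6$, we have $N_t\ge2^{-t}n/12$. Let $M_t$ be the average of $\psi_i\psi_i^\top$ over block $t$. Starting from a fixed vector $y_0$, define
\[
\xi_t=y_t-M_tM^{-1}y_t,\qquad y_{t+1}=\Pi_{J-t-1}\xi_t .
\]
Given the earlier blocks, $\xi_t$ is an average of $N_t$ independent centered vectors. By \eqref{eq:basic},
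\[
\E\|\Pi_j\xi_t\|^2\le\frac{Cp2^{jd}}{N_t}\E\|y_t\|^2\le C_1\kappa\,2^{t-(J-j)d}\,\E\|y_t\|^2 .
\]
Taking $j=J-t-1$ and iterating gives $\E\|y_t\|^2\le(C_1\kappa)^t\|y_0\|^2$. Taking $j=J$ gives $\E\|\xi_t\|^2\le C_1\kappa2^t\E\|y_t\|^2$.

Since $y_{J+1}=0$, telescoping yields
\[
y_0=\sum_{t=0}^J\big\{M_tM^{-1}y_t+(\xi_t-y_{t+1})\big\}.
\]
For the first summand, $S_{\mathcal I}\succeq(N_t/n)M_t$ implies $M_tS_{\mathcal I}^{-1}M_t\preceq(n/N_t)M_t$. As $M_t$ is independent of $y_t$,
\[
\E\|M_tM^{-1}y_t\|_{S_{\mathcal I}^{-1}}^2\le\frac n{N_t}\E[y_t^\top M^{-1}y_t]\le C2^t\,\E\|y_t\|^2 .
\]
The second summand is the part of $\xi_t$ at levels $J-t$ and above. There the entries of $\Lambda$ are at least $\kappa8^{-rt}$. As $S_{\mathcal I}\succeq\Lambda$,
\[
\E\|\xi_t-y_{t+1}\|_{S_{\mathcal I}^{-1}}^2\le\kappa^{-1}8^{rt}\,\E\|\xi_t\|^2\le C_1(2\cdot8^r)^t\,\E\|y_t\|^2 .
\]
Minkowski's inequality now gives
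\[
\big(\E\|y_0\|_{S_{\mathcal I}^{-1}}^2\big)^{1/2}\le C\|y_0\|\sum_{t\ge0}(2\cdot8^rC_1\kappa)^{t/2}.
\]
It remains to choose $\kappa_0\le1/6$ with $2\cdot8^rC_1\kappa_0\le1/4$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:approx}]
We use Whitney's inequality (Brudnyi, 1970). It states that a continuous real function $u$ on a closed cube $B\subset\mathbb R^d$ is within $C(d,r)\sup\{|\Delta_h^ru(a)|:a,a+rh\in B\}$, in supremum norm, of a polynomial of total degree less than $r$. The $L^2(B)$ projection onto these polynomials is bounded in supremum norm, uniformly over cubes. It therefore obeys the same error bound with a larger constant.

Let $\beta^{(j)}$ be the coordinatewise projection of $\beta$ onto $\mathcal V_j$. Applying the bound to $y^\top\beta$ for every unit vector $y$, and using \eqref{eq:doubling}, gives
\[
\sup_a\|\beta(a)-\beta^{(j)}(a)\|\le C\omega(2^{-j}).
\]
Now $D=\phi^\top(\beta-\beta^{(J)})+\rho$. The bounds on $\E D^2$, $|\E D_f|$ and $\E D_f^2$ follow, respectively, from $e\le L$ and $\E\phi\phi^\top\preceq LI$, from $\int\|q\|^2\le L^2$, and from $|f|(\mathcal A,x)\le L$ and $\E\|\phi\|^2\le Lp$.

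The level-$j$ part of $\theta$ has norm $\|\beta^{(j)}-\beta^{(j-1)}\|_{L^2}\le C\omega(2^{-j})$. For $j=0$ this uses $\|\beta\|\le L\le C\omega(1)$. By the doubling property,
\[
\theta^\top\Lambda\theta\le C\kappa\sum_{j=0}^J8^{-r(J-j)}4^{r(J-j)}\omega(2^{-J})^2\le Ca_n^2.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:var}}

\begin{proof}
Take any sequence of laws in $\mathcal P_n$. The inequality of von Bahr and Esseen (1965) states that $\E|\sum_iU_i|^s\le2\sum_i\E|U_i|^s$ for independent centered $U_i$ and $s\in[1,2]$. With $s=1+\delta/2$ and \eqref{eq:lyap}, it gives $\|\zeta\|_n^2-\eta_n^2=o_{\PP}(1)$. It thus suffices to prove that $\|\hat\zeta-\zeta\|_n=o_{\PP}(1)$. We have
\begin{align*}
\hat\zeta_i-\zeta_i={}&-D_f(X_i)-\{T(\hat w)-\mu_f\}+(\hat w_i-w_i^*)\epsilon_i+\hat w_iD(Z_i)\\
&+g_i^\top(\hat\theta-\theta)-\hat w_i\psi_i^\top(\hat\theta-\theta).
\end{align*}
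The first three terms are negligible in $\|\cdot\|_n$ by Lemma~\ref{lem:approx}, Theorem~\ref{thm:risk} and \eqref{eq:weights}. The fourth has squared norm at most $\|\hat w\|_n^2\,n\Gamma^2=o_{\PP}(1)$.

For the last two, write $\hat\theta-\theta=S^{-1}(n^{-1}\sum_i\psi_i\epsilon_i+B_n)$. By \eqref{eq:gamma}, every $\mathcal F_n$-measurable vector $y$ satisfies
\[
\E[\{y^\top(\hat\theta-\theta)\}^2\mid\mathcal F_n]\le(L+n\Gamma^2)\,\|y\|_{S^{-1}}^2/n,
\]
and $L+n\Gamma^2=O_{\PP}(1)$. By \eqref{eq:basic} and \eqref{eq:indep}, $\E\|g_i\|_{S^{-1}}^2/n\le C\kappa$. Since $\|\psi_i\|_{S^{-1}}^2\le n$, we also have
\[
\frac1{n^2}\sum_i\E\|\hat w_i\psi_i\|_{S^{-1}}^2\le2\E\|\hat w-w^*\|_n^2+\frac2n\E\|w_1^*\psi_1\|_{S^{-1}}^2\le C\kappa .
\]
The conditional Markov inequality shows that both terms are negligible. The coverage statement follows from Theorem~\ref{thm:clt} and Slutsky's lemma.
\end{proof}

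\subsection{Proof of Theorem~\ref{thm:iff}}

In this subsection, constants may also depend on $\sup_np$ if it is finite. The first lemma below contains the construction, and the second is used in its proof.

\begin{lemma}\label{lem:priors}
In the setting of Theorem~\ref{thm:iff}, there are a constant $C$ and numbers $c_R>0$, $R\ge1$, with the following property. Fix $R\ge1$ and $t>0$. Along any subsequence on which $t\le c_R\sqrt n\,\omega(h_n)$, there are two priors on laws such that:
\begin{enumerate}[label=(\roman*)]
\item under the first, the law belongs to $\mathcal P_n$ and has $m\equiv0$;
\item under the second, with probability tending to one, the law belongs to $\mathcal P_n$ and satisfies $\sup_a\|\beta(a)\|\le Ct/\sqrt n$ and $\mu_f\ge t/(4L\sqrt n)$;
\item the two marginal laws of the sample satisfy $\limsup\mathrm{TV}(\bar P_0,\bar P_1)\le CtR^{-1/4}$.
\end{enumerate}
\end{lemma}

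\begin{lemma}\label{lem:gauss}
If $\epsilon\sim\mathcal N(0,1)$ is independent of $\xi$, then the Kullback--Leibler divergence of the law of $\xi+\epsilon$ from that of $\epsilon$ is at most $4(\E\xi)^2+5\E\xi^4$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:iff}]
Sufficiency in (a) follows from Theorem~\ref{thm:clt} and Section~\ref{sec:choice}. In (b), the condition forces $p/n\to0$, and sufficiency follows from Theorem~\ref{thm:risk} and \eqref{eq:choice} with $\bar\kappa=\kappa_0$.

For necessity in (a), suppose that $\sqrt n\,\omega(h_n)\ge c_1>0$ along a subsequence and that $T_n$ is root-$n$ normal. Apply Lemma~\ref{lem:priors} with any $R$ and any $t\le c_Rc_1$. By (i), $\bar P_0(T_n>0)\to1/2$. For a law as in (ii), $T_n>0$ holds whenever $s_n\le\bar s$ and $\sqrt n(T_n-\mu_f)/s_n>-t/(4L\bar s)$. Hence $\liminf\bar P_1(T_n>0)\ge\Phi(t/(4L\bar s))$, where $\Phi$ is the standard normal distribution function. By (iii),
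\[
\Phi\big(t/(4L\bar s)\big)-1/2\le CtR^{-1/4}.
\]
Dividing by $t$ and letting $t\downarrow0$ gives $(4L\bar s\sqrt{2\pi})^{-1}\le CR^{-1/4}$. This is false for large $R$.

For necessity in (b), suppose that $\sqrt n\,\omega(h_n)\to\infty$ along a subsequence. Given $t$, choose $R$ with $CtR^{-1/4}\le1/2$. The two error probabilities of the test $T_n>t/(8L\sqrt n)$ then sum to at least $1/2-o(1)$. Thus
\[
\sup_{\mathcal P_n}\PP\{\sqrt n|T_n-\mu_f|\ge t/(8L)\}\ge1/4-o(1)
\]
along the subsequence. Since $t$ is arbitrary, $T_n$ is not root-$n$ consistent.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:priors}]
Constants denoted by $C$ do not depend on $R$ or $t$.

\emph{Step 1: construction.} Write $b_x=b^\top\phi(x)$ and $\sigma_x=\|\phi(x)\|/\sqrt p$. Recall that $|b_x|\le1$ and $\|b\|\le\sqrt L$. By Assumption~\ref{as:spread}, the set $\mathcal X_0=\{x:|b_x|\le L_1\sigma_x\}$ satisfies $\pi_n:=\PP(X\notin\mathcal X_0)\to0$. Here $L_1=(L\sup_np)^{1/2}$ if $p$ is bounded, and $L_1=\sqrt L$ otherwise.

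Fix smooth functions $\chi$ and $\varsigma$ with compact support in $(0,1)^d$ such that
\[
0\le\chi\le1,\qquad|\varsigma|\le1,\qquad\int\varsigma=0,\qquad\chi\varsigma^2=\chi,\qquad\int(1-\chi)^2\le\frac1{4L^5}.
\]
For example, let $\varsigma$ be odd under $a_1\mapsto1-a_1$ and equal to $\pm1$ away from the boundaries of the two half-cubes.

Divide each side of $B_0$ into $\lceil(Rn/p)^{1/d}\rceil$ equal parts. This gives $N$ cubes $B_1,\dots,B_N$ of side $\ell$, with $k:=pN\ge Rn$ and $\ell\ge R^{-1/d}h_n/C$. Rescale $\chi$ and $\varsigma$ to each cube and set them to zero outside $B_0$, keeping the same names.

Let $U=(U_1,\dots,U_N)$ be uniform on $\{-1,1\}^k$, with each $U_j$ of length $p$. Put $U(a)=U_j$ on $B_j$ and $U(a)=0$ outside $B_0$, and let $W_U(a,x)=U(a)^\top\phi(x)/\sqrt p$. Let $\clip(y)=\max(-1,\min(1,y))$.

If $a\in B_0$ and $\sigma_x>0$, then $G=W_U(a,x)/\sigma_x$ is a Rademacher sum with $\E G^2=1$ and $\E G^4\le3$. Since $y\clip(y)\ge y^2-y^4/4$, we get $\alpha_x:=\E[G\clip(G)]\ge1/4$. Set $K=8L_1$ and $\gamma_x=b_x/(K\sigma_x\alpha_x)$ for $x\in\mathcal X_0$ with $\sigma_x>0$. Elsewhere set $\gamma_x=0$, and read any term containing $\gamma_x$ as zero. Then $|\gamma_x|\le1/2$. With $\vartheta=t/\sqrt n$, define
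\begin{align*}
e_U(a,x)&=1+\varsigma(a)\gamma_x\clip\{W_U(a,x)/\sigma_x\},\\
\beta_U(a)&=\vartheta\chi(a)\{b-K\varsigma(a)U(a)/\sqrt p\}.
\end{align*}
The function $e_U(\cdot,x)$ is a density with values in $[1/2,3/2]$.

Both priors use the propensity score $e_U$ and the outcomes $Y(a)=m(a,X)+\epsilon$, with independent $\epsilon\sim\mathcal N(0,1)$. The first takes $m=0$, which gives (i). The second takes $m=\phi^\top\beta_U=\vartheta V_U$, where $V_U=\chi(b_x-K\varsigma W_U)$.

\emph{Step 2: proof of (ii).} The function $\beta_U$ is smooth and has norm at most $C\vartheta$. Its derivatives of order $r$ have norm at most $C\vartheta\ell^{-r}$. By \eqref{eq:doubling},
\begin{equation}\label{eq:bump}
\|\Delta_h^r\beta_U(a)\|\le C\vartheta\min(1,\|h\|/\ell)^r\le C\vartheta\,\omega(\|h\|)/\omega(\ell).
\end{equation}
Also $\omega(\ell)\ge R^{-r/d}\omega(h_n)/C$. Hence Assumption~\ref{as:cont} holds for large $n$ if $c_R$ is small enough.

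Taking the trace in Assumption~\ref{as:reg}(a) gives $\E\sigma_X^4\le L$. Moreover $\E_UV_U(a,x)^4\le C(1+\sigma_x^4)$ for every $a$. By Jensen's inequality, the prior mean of $\E H(X)^4$ is at most $C\vartheta^4$. Thus Assumption~\ref{as:mom} holds with prior probability tending to one.

The prior mean of $\mu_f=\int q^\top\beta_U$ is
\[
\vartheta\int\chi\,b^\top q\ge\vartheta\big\{1/L-\|\mathbb I_{B_0}-\chi\|_{L^2}\,L^{3/2}\big\}\ge\vartheta/(2L).
\]
Its prior variance is $\vartheta^2K^2p^{-1}\sum_j\|\int_{B_j}\chi\varsigma q\|^2\le C\vartheta^2\ell^d/p\le C\vartheta^2/k$. Since $k\ge n$, Chebyshev's inequality completes (ii).

\emph{Step 3: cancellation.} Let $F_U=e_UV_U$. Since $\chi\varsigma^2=\chi$,
\[
F_U=\chi\big\{b_x+\varsigma\gamma_xb_x\clip(W_U/\sigma_x)-K\varsigma W_U-K\gamma_xW_U\clip(W_U/\sigma_x)\big\}.
\]
The two middle terms are odd in $U$. The last has prior mean $-K\gamma_x\sigma_x\alpha_x=-b_x\mathbb I(x\in\mathcal X_0)$. In addition, $|\gamma_xb_x|/\sigma_x\le L_1/2$, and $y\clip(y)$ is $2$-Lipschitz. Hence, for every $z=(a,x)$ and all $u,u'\in\{-1,1\}^k$,
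\begin{equation}\label{eq:cancel}
|\E_UF_U(z)|\le\mathbb I(x\notin\mathcal X_0),\qquad|F_u(z)-F_{u'}(z)|\le C|W_u(z)-W_{u'}(z)| .
\end{equation}

\emph{Step 4: the cancellation persists under the posterior.} From now on, expectations refer to the joint law of $U$ and the sample under the second prior. Write $dz=da\,P_X(dx)$. Let $\mathcal D_i$ consist of $(Z_l)_{l\ne i}$ and $(Y_l)_{l<i}$.

The mutual information $I(U;\mathcal D_i)$ is at most that between $U$ and the whole sample. The latter is at most the average divergence of the law of the sample given $U$ from any fixed law. Comparing with the law that has $e\equiv1$ and $m\equiv0$ gives
\[
I(U;\mathcal D_i)\le n\{\log(3/2)+C\vartheta^2\}\le n
\]
for large $n$.

Marton's (1986) inequality states that any law $\lambda$ on $\{-1,1\}^k$ can be coupled with the uniform law so that the expected Hamming distance $d_H$ is at most $\{k\,\KL(\lambda\,\|\,\mathrm{uniform})/2\}^{1/2}$. Apply it to the posterior of $U$ given $\mathcal D_i$, whose expected divergence from the uniform law is $I(U;\mathcal D_i)$. We obtain $U'$, uniform given $\mathcal D_i$, with $\E\,d_H(U,U')\le\sqrt{kn}$. By Assumption~\ref{as:reg}(a),
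\[
\int(W_U-W_{U'})^2dz\le\frac{L\ell^d}p\sum_j\|U_j-U_j'\|^2\le\frac{4L}k\,d_H(U,U').
\]
Together with \eqref{eq:cancel}, this yields
\begin{equation}\label{eq:post}
\E\int\{\E[F_U(z)\mid\mathcal D_i]\}^2dz\le2\pi_n+C\sqrt{n/k}\le2\pi_n+CR^{-1/2}.
\end{equation}

\emph{Step 5: proof of (iii).} Given $\mathcal D_i$, the variable $Z_i$ has density $\bar e(z)=\E[e_U(z)\mid\mathcal D_i]\ge1/2$ with respect to $dz$. Bayes' formula gives
\[
\E[V_U(Z_i)\mid Z_i=z,\mathcal D_i]=\E[F_U(z)\mid\mathcal D_i]/\bar e(z).
\]
The second moment of this conditional mean is therefore at most twice the left side of \eqref{eq:post}.

The vector $(Z_1,\dots,Z_n)$ has the same law under $\bar P_0$ and $\bar P_1$. Under $\bar P_0$, the $Y_i$ are independent standard normal variables, independent of that vector. The chain rule for the divergence and Lemma~\ref{lem:gauss}, applied given $(Z_i,\mathcal D_i)$, give
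\begin{align*}
\KL(\bar P_1\|\bar P_0)&\le\sum_{i=1}^n\Big(4\vartheta^2\,\E\big[\{\E[V_U(Z_i)\mid Z_i,\mathcal D_i]\}^2\big]+5\vartheta^4\,\E V_U(Z_i)^4\Big)\\
&\le Ct^2(\pi_n+R^{-1/2}+\vartheta^2).
\end{align*}
Since $\pi_n\to0$ and $\vartheta\to0$, Pinsker's inequality proves (iii).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:gauss}]
Denote the divergence by $K(\xi)$, and let $\pi=\PP(|\xi|>1)\le\E\xi^4$. Convexity gives $K(\xi)\le\E\xi^2/2$. If $\pi>1/2$, this is at most $(1+\E\xi^4)/2\le2\E\xi^4$.

Otherwise, let $\xi_0,\xi_0'$ be independent with the law of $\xi$ given $|\xi|\le1$. Bounding the divergence by the $\chi^2$ divergence, and using $e^y\le1+y+y^2$ on $[-1,1]$, gives
\[
K(\xi_0)\le\E e^{\xi_0\xi_0'}-1\le(\E\xi_0)^2+\E\xi_0^4 .
\]
By convexity again,
\[
K(\xi)\le(1-\pi)K(\xi_0)+\tfrac12\E[\xi^2;|\xi|>1]\le2(\E[\xi;|\xi|\le1])^2+\E\xi^4 .
\]
Finally, $(\E[\xi;|\xi|\le1])^2\le2(\E\xi)^2+2\E[\xi^2;|\xi|>1]\le2(\E\xi)^2+2\E\xi^4$.
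\end{proof}

\subsection{Proof of Proposition~\ref{prop:rate}}

\begin{proof}
Fix an integer $R\ge r/(d\gamma)$. Partition $\mathcal A$ into cubes of side $\ell=1/\lceil(4n^{1+1/R}/p)^{1/d}\rceil$. A \emph{cell} is a pair consisting of a cube and a stratum, so there are $k\ge4n^{1+1/R}$ cells. By \eqref{eq:doubling}, $\omega(\ell)\ge n^{-\gamma}\omega(h_n)/C$.

Let $G$ be uniform on $R+1$ distinct points of $[1/2,3/2]$. Since Vandermonde matrices are invertible, there is a function $u$ with $|u|\le1$, $\E u(G)>0$ and $\E[u(G)G^j]=0$ for $1\le j\le R$. Define two priors by drawing independently for each cell a pair $(G,V)$, where $V\in\{-1,1\}$ and $\E[V\mid G]=\pm u(G)$. The sign indexes the prior.

In each cell, set $e=G$ on the left half of the cube and $e=2-G$ on the right half. Set $m=\vartheta V\chi$, where $\chi$ is a fixed nonzero smooth bump with values in $[0,1]$, rescaled to have support inside the left half. Use standard normal errors. As in \eqref{eq:bump}, all these laws belong to $\mathcal P_n$ if $\vartheta=c_0\omega(\ell)$ with $c_0$ small. The estimand equals $c_1\vartheta$ times the average of the $k$ signs, for a constant $c_1>0$. Hence $\mu_f/\vartheta$ converges in prior probability to $\pm c_1\E u(G)$.

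Each cell has probability $1/k$ under every one of these laws. Given the cell labels of the sample, the cells are therefore independent under either prior. Suppose that a cell has $n_1$ observations on the left and $n_2$ on the right. Its marginal likelihood has the form
\[
\E[G^{n_1}(2-G)^{n_2}(\Psi_0+V\Psi_1)],
\]
where $\Psi_0$ and $\Psi_1$ depend only on the data, and $\Psi_1=0$ if $n_1=0$. The two priors give values that differ by $2\Psi_1\E[u(G)G^{n_1}(2-G)^{n_2}]$, and this vanishes if $n_1+n_2\le R$.

The total variation distance between the two mixtures is thus at most the probability that some cell has more than $R$ observations. This is at most $k(n/k)^{R+1}\le1/4$. Using the sign of $T_n$ as a test shows that, under one of the priors, $|T_n-\mu_f|\ge c_1\vartheta\,\E u(G)/2$ with probability at least $3/8-o(1)$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:kernel}}

\begin{proof}
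For every $p$, the first $p$ functions satisfy Assumptions~\ref{as:reg} and \ref{as:spread} with $B_0=\mathcal A$ and $b=(1,0,\dots,0)^\top$. Here $\|q(a)\|\le L$ by Bessel's inequality. Truncating the expansion of $m$ gives Assumption~\ref{as:cont} with $\nu_n^2=2L\tau_{p+1}^2$. If $\sqrt n\,\Omega_n\to0$, choose $p$ to attain the infimum within a factor of two, and apply Theorem~\ref{thm:clt} and Section~\ref{sec:choice}.

Conversely, suppose that $\sqrt n\,\Omega_n\ge c_1>0$ along a subsequence. Since $\Omega_n\to0$, for large $n$ there is a largest $p$ with $\tau_p\ge\Omega_n/2$. Then $\tau_{p+1}<\Omega_n/2$, and the definition of $\Omega_n$ forces $\omega(h_n)\ge\Omega_n/2$.

Apply Lemma~\ref{lem:priors} to the first $p$ functions. The laws in (i) belong to $\mathcal K$. Those in (ii) satisfy
\[
\sup_a\Big\{\sum_l\beta_l(a)^2/\tau_l^2\Big\}^{1/2}\le\frac{Ct}{\sqrt n\,\tau_p}\le\frac{2Ct}{c_1},
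\]
so they belong to $\mathcal K$ for small $t$. The proof of Theorem~\ref{thm:iff}(a) uses only small $t$ and applies unchanged.

In the polynomial case, equating the two terms gives $\Omega_n\asymp n^{-1/(1/\alpha+d/s)}$. This is $o(n^{-1/2})$ exactly when $1/\alpha+d/s<2$.
\end{proof}

\end{document}
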